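\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bX}{\bar{X}}
\newcommand{\bu}{\bar{u}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of the maximum principle for stochastic differential
systems with a multi-time states cost functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We give a short proof of Yang's stochastic maximum principle
for a cost that depends on the state at finitely many times. The control set is
convex, the dynamics are Lipschitz and of linear growth in the state uniformly
in the control, and the data have continuous state derivatives and are
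differentiable in the control. The state gradients of the costs grow at most
polynomially in the state and linearly in the control. This last condition is
not written in the original statement, and an example shows that the statement
is false if it is omitted. The proof uses no variational equation, and it needs
neither bounds nor continuity for the derivatives in the control. The same two
lemmas give the sufficient conditions under convexity and the multiplier rule
for inequality constraints in expectation.

\section{Introduction}

Suppose that a factory adjusts its production rate $u(\cdot)$ to a random
demand, and that its stock $X(\cdot)$ is inspected on dates $t_1,\dots,t_n$. It
pays a running cost, and also a charge determined by all the inspected levels.
Its expected expense is then
\[
J(u)=E\Big[\int_0^Tf(X(t),u(t))\,dt+\Psi(X(t_1),\dots,X(t_n))\Big].
\]
Starting from this model, Yang \cite{Y16} studied the minimization of $J$ over
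controlled diffusions with a convex control set. His main result,
\cite[Theorem 3.1]{Y16}, is a maximum principle whose adjoint process jumps at
the dates $t_i$.

For $n=1$ the principle goes back to Bismut \cite{B78} and Bensoussan
\cite{B82}; for nonconvex control sets see Peng \cite{P90} and the book
\cite{YZ99}. Costs depending on the past through a measure are treated by
Guatteri and Masiero \cite{GM20}, and McKean--Vlasov problems with finitely many
observation dates by Hafsi, Mekkaoui and Pham \cite{HMP26}. The proofs in
\cite{Y16,B82,GM20,HMP26} linearize the state equation. That method has five
steps: solve the variational equation, prove that the difference quotients of
the state converge to its solution, differentiate the cost, remove the
variational process by duality, and turn the resulting integral inequality into
a pointwise one. One can also reduce to $n=1$ by adjoining the stopped processes
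$X(t\wedge t_i)$ to the state, but the same steps then reappear in the proof of
the classical theorem.

In this note the state is never differentiated with respect to the control.
It\^o's formula, applied to the actual difference of two trajectories, expresses
the change in cost through the change in the Hamiltonian. One use of dominated
convergence shows that the remainder is negligible. We then change the control
only on a set where the Hamiltonian increases at a definite rate and the
coefficients move at a bounded rate. Optimality forces this set to be null,
which is already the pointwise conclusion. Thus the variational equation, its
convergence lemma and the integral inequality all disappear. So does the bound
on $b_u$ and $\sigma_u$ that the variational method normally uses (see
\cite{GM20,HMP26}) and that is not among the hypotheses of \cite{Y16}. Apart
from standard stochastic calculus, we use only the existence theorems for
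Lipschitz forward and backward equations.

The increment identity is not new. It is the stochastic form of Rozonoer's
formula \cite{R59}, and it underlies sufficiency proofs of Mangasarian type
\cite{M66}, including the one in \cite[Section 4]{Y16}. Increment formulas have
also been used to derive necessary conditions for other stochastic systems, for
instance in \cite{MM22}. The closest argument we know is that of Kerimkulov,
\v{S}i\v{s}ka and Szpruch \cite[Lemma 2.3]{KSS20}. To analyze an algorithm, they
bound the cost increment by the Hamiltonian increment plus quadratic terms. They
take $n=1$, assume bounded second state derivatives and a diffusion coefficient
affine in the state, and quote the maximum principle as known. Our contribution
is to combine the identity with a remainder estimate that needs only first
derivatives and with the choice of the sets (\ref{sets}).

Section 2 states the problem and shows why a growth condition on the costs is
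needed. Section 3 contains the whole proof of the maximum principle. Sections 4
and 5 derive from its two lemmas the sufficient conditions and the constrained
maximum principle of \cite{Y16}, under the same standing assumptions.

\section{The optimal control problem}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space
$(\Omega,\mathcal F,P)$, with augmented natural filtration $(\mathcal F_t)$. Fix
$0=t_0\le t_1\le\dots\le t_n=T$ and a nonempty convex set $U\subset\R^m$. Write
$\mu=dt\otimes P$ on $[0,T]\times\Omega$. A dot denotes the Euclidean inner
product of vectors or matrices.

The set $\mathcal U[0,T]$ of admissible controls consists of the progressively
measurable $U$-valued processes in $L^2(\mu)$. The state $X=X^u$ solves
\begin{equation}\label{state}
dX(t)=b(X(t),u(t))\,dt+\sigma(X(t),u(t))\,dW(t),\qquad X(0)=x_0\in\R^m.
\end{equation}
With $X_\pi=(X(t_1),\dots,X(t_n))$, the cost is
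\begin{equation}\label{cost}
J(u)=E\Big[\int_0^Tf(X(t),u(t))\,dt+\Psi(X_\pi)\Big].
\end{equation}
Here $b,\sigma,f$ map $\R^m\times U$ into $\R^m$, $\R^{m\times d}$, $\R$
respectively, and $\Psi:\R^{m\times n}\to\R$. We put $g=(b,\sigma)$ and fix
constants $c>0$ and $\kappa\ge1$.

\begin{assumption}\label{A1}
For all $x,x'\in\R^m$ and $u\in U$,
\[
|g(x,u)-g(x',u)|\le c|x-x'|,\qquad |g(x,u)|\le c(1+|x|).
\]
\end{assumption}

\begin{assumption}\label{A2}
The functions $g,f$ are continuous, and are differentiable in $x$ and in $u$.
The function $\Psi$ is differentiable. The derivatives $g_x,f_x,\Psi_x$ are
jointly continuous in their arguments, and $|f(0,u)|\le c(1+|u|^2)$.
\end{assumption}

\begin{assumption}\label{A3}
$|\Psi_x(x)|\le c(1+|x|^\kappa)$ and $|f_x(x,u)|\le c(1+|x|^\kappa+|u|)$.
\end{assumption}

Assumptions \ref{A1} and \ref{A2} follow from the hypotheses of \cite{Y16},
where $f$ is uniformly continuous and so has linear growth. Assumption \ref{A3}
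is not stated there. The customary condition for differentiating the cost under
the expectation is its special case $\kappa=1$. Some such condition has to be
understood, as the next example shows.

\begin{example}\label{ex}\rm
Take $m=n=2$, $d=1$, $t_1=1$, $t_2=2$, $U=[0,1]^2$, $x_0=0$, $b=(u^1,0)$,
$\sigma=(0,1)$ and $f=0$, where superscripts denote coordinates. With $N$ the
standard normal distribution function, let
\[
\Psi(x_1,x_2)=-y+\frac{2y^2}{y^2+N(z)^2},\qquad y=x_1^1,\quad z=x_2^2-x_1^2 .
\]
These data are smooth and satisfy every hypothesis written in \cite{Y16}. For any
control, $Y=X^1(1)$ lies in $[0,1]$, while $V=N(W(2)-W(1))$ is uniform on $(0,1)$
and independent of $Y$. Hence
\[
J(u)=E\Big[-Y+\frac{2Y^2}{Y^2+V^2}\Big]\ge -EY+P(V\le Y)=0=J(0),
\]
so $\bu=0$ is optimal. Along its trajectory $\Psi_{x_1}=(-1,0)$ and
$\Psi_{x_2}=0$. The adjoint equations (\ref{adj}) below give $p=(1,0)$ and $q=0$
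on $(0,1)$. There $H_u\cdot(v-\bu)=v^1$, and the maximum principle (\ref{mp})
fails, although the cost and the adjoint pair are bounded.
\end{example}

Under Assumption \ref{A1}, equation (\ref{state}) has a unique solution, and
$\sup_t|X(t)|$ has moments of all orders \cite[Chapter 1]{YZ99}. Assumptions
\ref{A2} and \ref{A3} then make $J$ finite. We call $(\bu,\bX)$ an optimal pair if
$\bu$ minimizes $J$ over $\mathcal U[0,T]$ and $\bX=X^{\bu}$.

For any two controls $u,\bu$, with states $X,\bX$, we have
\[
|g(X,u)-g(\bX,\bu)|\le c|X-\bX|+|g(\bX,u)-g(\bX,\bu)|.
\]
The Burkholder--Davis--Gundy and Gronwall inequalities therefore give the usual
stability estimate
\begin{equation}\label{stab}
E\sup_{t\le T}|X(t)-\bX(t)|^r\le C_r\,E\int_0^T|g(\bX,u)-g(\bX,\bu)|^r\,dt,
\qquad r\ge2 .
\end{equation}
Here and below we omit the time argument of a process when this is harmless.

\section{Necessary conditions for optimality}

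Fix $\bu\in\mathcal U[0,T]$ with state $\bX$. The Hamiltonian and the adjoint
equations are
\[
H(t,x,u)=b(x,u)\cdot p(t)+\sigma(x,u)\cdot q(t)-f(x,u)
\]
and, for $i=1,\dots,n$,
\begin{equation}\label{adj}
\begin{aligned}
-dp(t)&=H_x(t,\bX(t),\bu(t))\,dt-q(t)\,dW(t),\qquad t\in(t_{i-1},t_i),\\
p(t_i)&=p(t_i^+)-E[\Psi_{x_i}(\bX_\pi)\mid\mathcal F_{t_i}],\qquad p(t_n^+)=0.
\end{aligned}
\end{equation}
We read $p(t_{i-1}^+)$ and $p(t_i)$ as the initial and terminal values of the
$i$-th piece, which also covers the case $t_{i-1}=t_i$.

Recall the existence theorem of \cite{PP90} (see also \cite[Chapter 7]{YZ99}). If
the terminal value is square integrable, and the progressive driver $F(t,p,q)$ is
uniformly Lipschitz in $(p,q)$ with $F(\cdot,0,0)\in L^2(\mu)$, then
$-dp=F\,dt-q\,dW$ has a unique adapted solution with $p$ continuous and
$E\sup|p|^2+E\int|q|^2dt<\infty$. Since $|g_x|$ is bounded and Assumption \ref{A3}
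holds, this applies to (\ref{adj}) for $i=n,n-1,\dots,1$ in turn, and defines
$(p,q)$ uniquely.

\begin{theorem}\label{main}
Under Assumptions \ref{A1}--\ref{A3}, let $(\bu,\bX)$ be an optimal pair. Then
(\ref{adj}) has a unique square integrable adapted solution $(p,q)$, and for
$\mu$-almost every $(t,\omega)$,
\begin{equation}\label{mp}
H_u(t,\bX(t),\bu(t))\cdot(v-\bu(t))\le0\qquad\text{for all }v\in U.
\end{equation}
\end{theorem}

The null set cannot be avoided, because $\bu$ and $q$ are defined only up to such
sets. The two lemmas below hold under Assumptions \ref{A1}--\ref{A3} and do not
use the optimality of $\bu$.

\begin{lemma}\label{identity}
Let $u\in\mathcal U[0,T]$, $X=X^u$ and $\delta=X-\bX$. Then
\begin{equation}\label{id}
\begin{aligned}
J(u)-J(\bu)={}&E\big[\Psi(X_\pi)-\Psi(\bX_\pi)-\Psi_x(\bX_\pi)\cdot\delta_\pi\big]\\
&-E\int_0^T\big[H(t,X,u)-H(t,\bX,\bu)-H_x(t,\bX,\bu)\cdot\delta\big]\,dt .
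\end{aligned}
\end{equation}
\end{lemma}

\noindent\textbf{Proof}: Write $\Delta\varphi=\varphi(X,u)-\varphi(\bX,\bu)$. On
each interval $(t_{i-1},t_i)$, It\^o's formula shows that $p\cdot\delta$ has drift
\[
p\cdot\Delta b+q\cdot\Delta\sigma-H_x(t,\bX,\bu)\cdot\delta
=\Delta f+\Delta H-H_x(t,\bX,\bu)\cdot\delta .
\]
Its stochastic integral part is a martingale, because
$\sup|p|,\sup|\delta|\in L^2(P)$ and $q,\Delta\sigma\in L^2(\mu)$. Take
expectations and sum over $i$. As $\delta(0)=0$ and $p(t_n^+)=0$, we get
\begin{align*}
E\int_0^T\big[\Delta f+\Delta H-H_x(t,\bX,\bu)\cdot\delta\big]dt
&=\sum_{i=1}^nE\big[(p(t_i)-p(t_i^+))\cdot\delta(t_i)\big]\\
&=-E\big[\Psi_x(\bX_\pi)\cdot\delta_\pi\big],
\end{align*}
where the last step uses that $\delta(t_i)$ is $\mathcal F_{t_i}$-measurable.
Solve for $E\int_0^T\Delta f\,dt$ and add $E[\Psi(X_\pi)-\Psi(\bX_\pi)]$.
\hfill$\Box$

\medskip
From now on $\rho_j=2^{-j}$.

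\begin{lemma}\label{expansion}
Let $u\in\mathcal U[0,T]$ and $u_j=\bu+\rho_j(u-\bu)$. Suppose that, for some
integer $k\ge1$, we have $|g(\bX,u_j)-g(\bX,\bu)|\le k\rho_j$ for all $j\ge k$.
Then, as $j\to\infty$,
\begin{equation}\label{exp}
J(u_j)-J(\bu)=-E\int_0^T\big[H(t,\bX,u_j)-H(t,\bX,\bu)\big]dt+o(\rho_j).
\end{equation}
\end{lemma}

\noindent\textbf{Proof}: Let $\delta_j=X^{u_j}-\bX$. By (\ref{stab}),
$\sup_t|\delta_j|=O(\rho_j)$ in $L^r(P)$ for every $r<\infty$. Hence
\[
M=1+\sup_t|\bX|+\sum_{j\ge k}\sup_t|\delta_j|
\]
has moments of all orders, and in particular $\sup_t|\delta_j|\to0$ a.s. By
(\ref{id}), the error in (\ref{exp}) equals
$E[a_j\cdot\delta_{j,\pi}]-E\int_0^Th_j\cdot\delta_j\,dt$, where
\begin{align*}
a_j&=\int_0^1\big[\Psi_x(\bX_\pi+\theta\delta_{j,\pi})-\Psi_x(\bX_\pi)\big]d\theta,\\
h_j&=\int_0^1\big[H_x(t,\bX+\theta\delta_j,u_j)-H_x(t,\bX,\bu)\big]d\theta .
\end{align*}
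Both tend to $0$ almost everywhere, by continuity of $\Psi_x$ and $H_x$. For
$j\ge k$ they are bounded by $CM^\kappa$ and $C(M^\kappa+|p|+|q|+|\bu|+|u|)$
respectively, so they tend to $0$ in $L^2$. By the Cauchy--Schwarz inequality the
error is $o(1)\,O(\rho_j)$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}}: Fix $v\in U$. Let $\Delta_jg$ and
$\Delta_jH$ be the changes in $g(\bX,\cdot)$ and $H(t,\bX,\cdot)$ when $\bu$ is
replaced by $\bu+\rho_j(v-\bu)$. For $k\ge1$ define the progressive set
\begin{equation}\label{sets}
A_k=\big\{(t,\omega):\ |\Delta_jg|\le k\rho_j\ \text{ and }\
\Delta_jH\ge\rho_j/k\ \text{ for all }j\ge k\big\}.
\end{equation}
Apply Lemma \ref{expansion} to the control $u$ that equals $v$ on $A_k$ and $\bu$
elsewhere. Since $U$ is convex and $\bu$ is optimal,
\[
0\le J(u_j)-J(\bu)\le-\rho_j\,\mu(A_k)/k+o(\rho_j).
\]
Thus $\mu(A_k)=0$.

At each $(t,\omega)$, the quotient $\Delta_jg/\rho_j$ has a finite limit and
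$\Delta_jH/\rho_j$ tends to $H_u(t,\bX,\bu)\cdot(v-\bu)$. Every point where the
latter is positive therefore lies in some $A_k$. This proves (\ref{mp}) for the
fixed $v$. Finally, let $v$ run through a countable dense subset of $U$, and use
that (\ref{mp}) is affine in $v$. \hfill$\Box$

\section{Sufficient conditions for optimality}

The identity (\ref{id}) also gives \cite[Theorem 4.1]{Y16}.

\begin{theorem}\label{suff}
Under Assumptions \ref{A1}--\ref{A3}, let $\bu\in\mathcal U[0,T]$ and let $(p,q)$
solve (\ref{adj}). Suppose that $\Psi$ is convex and that, $\mu$-almost
everywhere, $H(t,\cdot,\cdot)$ is concave and
$H(t,\bX,\bu)=\max_{v\in U}H(t,\bX,v)$. Then $\bu$ is optimal.
\end{theorem}

\noindent\textbf{Proof}: Take $u,X,\delta$ as in Lemma \ref{identity}, and put
$u_j=\bu+\rho_j(u-\bu)$. Concavity and then maximality give, almost everywhere,
\begin{align*}
H(t,X,u)-H(t,\bX,\bu)
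&\le\rho_j^{-1}\big[H(t,\bX+\rho_j\delta,u_j)-H(t,\bX,\bu)\big]\\
&\le\rho_j^{-1}\big[H(t,\bX+\rho_j\delta,u_j)-H(t,\bX,u_j)\big].
\end{align*}
The last expression tends to $H_x(t,\bX,\bu)\cdot\delta$, since $H_x$ is
continuous in $(x,u)$. So the second line of (\ref{id}), with its sign, is
nonnegative. The first line is nonnegative because $\Psi$ is convex.
\hfill$\Box$

\section{Optimal control problem with state constraints}

Let $\Phi_1,\dots,\Phi_L$ satisfy the same conditions as $\Psi$. We now minimize
$J_0=J$ subject to
\begin{equation}\label{con}
J_l(u):=E\,\Phi_l(X^u_\pi)\le\alpha_l,\qquad l=1,\dots,L.
\end{equation}
In \cite{Y16} such constraints are handled by Ekeland's principle. With Lemma
\ref{expansion}, the classical separation argument in finite dimensions is
enough.

\begin{theorem}\label{constr}
Under Assumptions \ref{A1}--\ref{A3}, let $\bu$ minimize $J$ subject to
(\ref{con}). Then there is a unit vector $(\beta^0,\dots,\beta^L)$ with
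nonnegative entries such that $\beta^l(J_l(\bu)-\alpha_l)=0$ for $l\ge1$, and such
that (\ref{mp}) holds $\mu$-almost everywhere when $H$ and (\ref{adj}) are formed
with $\beta^0f$ and $\beta^0\Psi+\sum_{l\ge1}\beta^l\Phi_l$ in place of $f$ and
$\Psi$.
\end{theorem}

\noindent\textbf{Proof}: Each $J_l$ has the form (\ref{cost}). Let $(p^l,q^l)$ and
$H^l$ be its adjoint pair and Hamiltonian along $\bu$. Since (\ref{adj}) is
linear, the Hamiltonian in the statement is $H^\beta=\sum_{l\ge0}\beta^lH^l$.

Let $G_k$ be the set of $(t,\omega)$ at which
\[
|(g,f)(\bX,v)-(g,f)(\bX,\bu)|\le k|v-\bu|\quad
\text{for all $v\in U$ with $|v-\bu|<1/k$}.
\]
By continuity it suffices to test countably many $v$, so $G_k$ is progressive. By
differentiability in $u$, the sets $G_k$ increase to $[0,T]\times\Omega$. Let
$\mathcal V$ be the convex set of admissible $u$ for which $u-\bu$ is bounded and
vanishes outside some $G_k$.

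Lemma \ref{expansion} applies to each $u\in\mathcal V$. For large $j$, the
difference quotients of $H^l$ are bounded by $C(1+|p^l|+|q^l|)$. Hence
\[
\frac{J_l(u_j)-J_l(\bu)}{\rho_j}\longrightarrow
\Lambda_l(u):=-E\int_0^TH^l_u(t,\bX,\bu)\cdot(u-\bu)\,dt .
\]
Let $I$ consist of $0$ and the indices $l\ge1$ with $J_l(\bu)=\alpha_l$. If
$\Lambda_l(u)<0$ for all $l\in I$, then for large $j$ the control $u_j$ satisfies
(\ref{con}) and costs less than $\bu$, which is impossible. As $\Lambda_l$ is
affine, $\{(\Lambda_l(u))_{l\in I}:u\in\mathcal V\}$ is thus a convex set disjoint
from the open negative orthant. Separating the two sets gives a unit vector
$(\beta^l)_{l\in I}$ with nonnegative entries and
$\sum_{l\in I}\beta^l\Lambda_l\ge0$ on $\mathcal V$. Put $\beta^l=0$ for
$l\notin I$.

For $v\in U$, take $u=v$ on
\[
G_k\cap\{|\bu|\le k\}\cap\{H^\beta_u(t,\bX,\bu)\cdot(v-\bu)>0\}
\]
and $u=\bu$ elsewhere. Then $u\in\mathcal V$, and
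$\sum_{l\in I}\beta^l\Lambda_l(u)\ge0$ forces this set to be null. Let
$k\to\infty$, and let $v$ run through a countable dense subset of $U$.
\hfill$\Box$

\begin{remark}\rm
The setting of \cite[Theorem 5.2]{Y16} is $L=n$, $\Psi=\sum_i\phi(x_i)$ and
$\Phi_i=\phi(x_i)$. The jump condition then reads
$p(t_i)=p(t_i^+)-(\beta^0+\beta^i)\phi_x(\bX(t_i))$. The sign and slackness
conditions give $\sum_{i\ge1}\beta^i(\gamma^i-E\phi(\bX(t_i)))\le0$ whenever
$\gamma^i\le\alpha_i$ for all $i$, which is the form stated there.
\end{remark}

\end{document}
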